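# The Price of Sparse Internal-State Transitions in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite state controller is sparse if each internal state has few successors per observation. We ask how many extra internal states sparsity costs when the wiring may be chosen to suit the POMDP. Consider an $n$-state POMDP with rewards in $[0,1]$, and an $N$-state controller whose joint chain with the world has a unique stationary distribution. We construct a controller of out-degree two with $O(n^2N^3\log(nN))$ states and exactly the same average reward. To come within $\epsilon$, it suffices to use $O(nN^2\log(nN)\log(nN(1+\sigma)/\epsilon))$ states, where $\sigma$ is at most twice the mixing time. For every fixed $k<N$, out-degree $k$ can require $\Omega(n/\log^2 n)$ states with $\sigma$ and $1/\epsilon$ polynomial in $n$. In that regime the price of sparsity is therefore linear in the size of the world, up to logarithmic factors.

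## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) usually needs memory. A finite state controller (FSC) provides it through a set of internal states, or I-states, which change randomly in response to observations.

Aberdeen and Baxter (2002) found that densely connected FSCs with nearly uniform transitions have very small policy gradients. Their remedy was to give each I-state only $k$ successors, with $k=2$ or $3$ in their experiments. They suggested that a larger number of I-states would make up for the missing transitions. This leaves a basic question: can it always do so, and how many I-states are needed?

The obvious simulation fails. A choice among $N$ successors can be made by a tree of binary choices, but the world does not wait while the tree is traversed. A dense controller can put $\log N$ fresh random bits into its memory at every step, and a sparse one only $\log k$.

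We give two constructions that overcome this. Both have out-degree two, use a model of the POMDP, and assume that the original joint chain has a unique stationary distribution. Take $N$ fixed, and let $n$ be the number of world states. The first construction preserves the average reward exactly with $O(n^2\log n)$ I-states, however slowly the system mixes. The second needs only $n$ times logarithmic factors. It makes an error $\epsilon$, and its size depends logarithmically on $1/\epsilon$ and on the mixing time.

We then give three families of POMDPs that limit any such construction. For fixed $k<N$, the first shows that even constant accuracy can require polynomially many I-states in $n$. The second shows that inverse-polynomial accuracy can require $\Omega(n/\log^2n)$, already for $k=N-1$. The third shows that for $k=1$ there is no bound in terms of $n$ and $N$.

## 2. POMDPs with Sparse Internal-State

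We use the model of Aberdeen and Baxter (2002). The world has states $\mathcal S$, observations $\mathcal Y$ and actions $\mathcal U$, and the controller has I-states $\mathcal G$. All four sets are finite. In world state $i_t$ and I-state $g_t$ the agent receives reward $r(i_t)$, and then

$$y_t\sim\nu(\cdot|i_t),\quad g_{t+1}\sim\omega(\cdot|g_t,y_t),\quad u_t\sim\mu(\cdot|g_{t+1},y_t),\quad i_{t+1}\sim q(\cdot|i_t,u_t).$$

A controller has *out-degree $k$* if each distribution $\omega(\cdot|g,y)$ has at most $k$ non-zero entries. The action distributions $\mu$ are unrestricted. The average reward from a given start is $\lim_{t\to\infty}t^{-1}\sum_{s<t}\mathbb E\,r(i_s)$.

Fix the controller to be replaced. Write $n=|\mathcal S|$, $N=|\mathcal G|$ and $m=nN$. The joint state $z=(i,g)$ is a Markov chain with an $m\times m$ transition matrix $P$.

**Assumption 1.** $P$ has a unique stationary distribution.

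**Assumption 2.** All rewards lie in $[0,1]$.

The average reward $\eta$ is then independent of the start, and there is a vector $b\in\mathbb R^m$ with

$$b+\eta\mathbf 1=r+Pb.\tag{1}$$

Up to an additive constant, $b$ is the vector that Aberdeen and Baxter's GAMP algorithm approximates. Put $\sigma=\max b-\min b$.

Suppose the chain has mixing time $\tau$, meaning that the rows of $P^t$ are within $e^{-\lfloor t/\tau\rfloor}$ of stationarity in $\ell_1$ for $t\ge\tau$. Summing $b=\sum_t(P^tr-\eta\mathbf 1)$ gives $\sigma\le2\tau$.

We do not require the replacement controllers to satisfy Assumption 1. Instead, all our bounds on their rewards hold from every starting state.

### 2.1 Earlier Approaches

Hansen (2008) observed that the FSCs found by bounded policy iteration (Poupart & Boutilier, 2003) have few non-zero parameters. Montúfar et al. (2015) bound how stochastic an optimal memoryless policy must be. Neither work trades extra states for a prescribed out-degree.

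With unrestricted memory, randomisation is unnecessary in a POMDP (Chatterjee et al., 2015). With finite memory it can save states (Hellman & Cover, 1971). Main and Randour (2022) compare finite-memory strategies according to which components are randomised. We know of no earlier bound on the cost of reducing an arbitrary FSC to out-degree two.

## 3. Exact Replacement

The idea is to make the random choices for a whole block of steps in advance. Only a few combinations of choices are needed, so the combination for the next block can be drawn, one bit at a time, during the current block.

### 3.1 Plans

A *rule* is a map $f:\mathcal G\times\mathcal Y\to\mathcal G$. Let $P_f$ be the joint transition matrix obtained by using $f$ in place of $\omega$, with $\mu$ unchanged. Set

$$\ell=\lceil\log_2(m+1)\rceil.$$

A *plan* is a sequence $(f_1,\dots,f_\ell)$ of rules. Its transition matrix and its *advantage* are

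$$A=P_{f_1}\cdots P_{f_\ell},\qquad a=\sum_{s=0}^{\ell-1}P_{f_1}\cdots P_{f_s}r+Ab-b-\ell\eta\mathbf 1.$$

Note that $\|a\|_\infty\le\ell+\sigma$.

**Lemma 1.** *There are $K\le m+1$ plans, with matrices $A_j$ and advantages $a_j$, and probabilities $p_j>0$ such that $\sum_jp_ja_j=0$.*

*Proof.* Draw a rule by sampling each $f(g,y)$ from $\omega(\cdot|g,y)$. Then $\mathbb EP_f=P$. For $\ell$ independent rules,

$$\mathbb Ea=\sum_{s<\ell}P^sr+P^\ell b-b-\ell\eta\mathbf 1=0$$

by (1). Apply Carathéodory's theorem in $\mathbb R^m$. ∎

These plans are fixed until Section 5. The same use of Carathéodory's theorem appears in numerical integration, where it is called recombination (Litterer & Lyons, 2012).

### 3.2 Schedules

A *schedule* is a finite Markov chain whose vertices are labelled by plans and have at most $2^\ell$ successors each. It runs independently of the world. Each vertex it visits supplies the plan for the next $\ell$ steps.

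**Lemma 2.** *A schedule with $E$ transitions of positive probability can be executed by a controller of out-degree two with at most $N\ell E$ I-states. If block $s$ uses plan $j_s$ and begins in joint state $z_s$, the average reward $\eta'$ of this controller satisfies*

$$\eta'-\eta=\frac1\ell\lim_{t\to\infty}\frac1t\sum_{s=1}^t\mathbb E\,a_{j_s}(z_s).\tag{2}$$

*Proof.* At each vertex, label the outgoing transitions with distinct binary strings of length $\ell$. An I-state consists of some $g\in\mathcal G$, a vertex, and a proper prefix of one of that vertex's strings. There are at most $N\ell E$ such triples.

When the prefix has length $d$, the controller updates $g$ by rule $d+1$ of the vertex's plan. It also appends one bit, drawn from its conditional distribution given the prefix. When the string is complete, the controller moves to the corresponding vertex with the empty prefix. It acts by applying $\mu$ to the updated $g$. Only the bit is random in the I-state update, so the out-degree is two.

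By the definition of $a_j$, the expected reward in block $s$ is

$$\ell\eta+\mathbb E\,[a_{j_s}(z_s)+b(z_s)-b(z_{s+1})].$$

The terms in $b$ telescope, and an incomplete first block does not affect the limit. ∎

Let $J$ be the $K\times K$ matrix with every row equal to $(p_1,\dots,p_K)$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a controller of out-degree two with at most $N(m+1)^2\lceil\log_2(m+1)\rceil$ I-states whose average reward is $\eta$ from every start.*

*Proof.* Use $J$ as the schedule. It has $K^2$ transitions. Apart from the initial blocks, $j_s$ has distribution $p$ and is independent of $z_s$. The terms of (2) therefore vanish by Lemma 1. ∎

## 4. Near-Linear Replacement

The square in Theorem 1 arises because the controller stores both the current plan and the next. To remove it we need a schedule with about $K$ transitions. Consecutive plans will then be strongly dependent, and the world state will carry information about the next plan. We arrange that the effect of this information on the reward almost cancels.

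### 4.1 Thinning a Transition Matrix

For an entry $e=(j,j')$, let $E_e$ be the corresponding matrix unit. A *Euclidean seminorm* has the form $\|D\|=|\Lambda D|$, where $\Lambda$ is linear and $|\cdot|$ is the Euclidean norm.

**Lemma 3.** *Suppose we are given $c$ linear equations satisfied by $J$, and a Euclidean seminorm on $K\times K$ matrices. Then some stochastic matrix $S$ satisfies the equations, has at most $10K+2c$ non-zero entries, and obeys*

$$\|S-J\|^2\le\frac14\sum_{j,j'}p_{j'}\|E_{jj'}\|^2.$$

*Proof.* Call $e$ light if $J_e<1/8$. Consider the polytope of stochastic matrices that satisfy the equations, have all light entries in $[0,1/8]$, and agree with $J$ elsewhere. On this polytope minimise

$$\Psi(S)=\|S-J\|^2+2\sum_{e\text{ light}}\|E_e\|^2S_e\left(\tfrac18-S_e\right).$$

Any minimiser has $\|S-J\|^2\le\Psi(S)\le\Psi(J)$, which gives the inequality.

Choose a minimiser for which the set $F=\{e:0<S_e<1/8\}$ is smallest. Each row has at most eight entries of size at least $1/8$. It therefore suffices to prove $|F|\le2(c+K)$.

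Suppose otherwise. The directions supported on $F$ that preserve the equations and the row sums form a space $V$ with $\dim V>|F|/2$. We claim that some non-zero $D\in V$ satisfies

$$\|D\|^2\le2\sum_eD_e^2\|E_e\|^2.\tag{3}$$

If the sum vanishes at some non-zero $D\in V$, then $\|D\|=0$ by the triangle inequality. Otherwise the sum is a positive definite form on $V$, and we take an orthonormal basis $(D^s)$ for it. Write

$$\Lambda D^s=\sum_{e\in F}(D^s_e\|E_e\|)\,w_e,\qquad |w_e|\le1.$$

The coefficient vectors are orthonormal, so Bessel's inequality gives $\sum_s\|D^s\|^2\le|F|<2\dim V$. Some $D^s$ therefore satisfies (3).

By (3), $\Psi$ is concave along the line through $S$ in direction $D$. It has a minimum at $S$, which is interior to the feasible segment, so it is constant on that segment. An endpoint is then a minimiser with smaller $F$, a contradiction. ∎

This is iterated rounding in the manner of Beck and Fiala (1981). The idea of using spare dimensions to control a variance while preserving linear equations is the one in Bansal (2019).

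### 4.2 A Cyclic Schedule

Our schedule uses stochastic matrices $S_0,S_1,\dots,S_T$ in cyclic order to select each plan from the preceding one. Its vertices are pairs consisting of a position in the cycle and a plan.

Between blocks, the pair $(j,z)$ of the plan just completed and the joint state evolves as a Markov chain. We regard a function of this pair as a family $v=(v(j))_{j\le K}$ of vectors in $\mathbb R^m$. For any $K\times K$ matrix $S$, define

$$(\hat Sv)(j)=\sum_{j'}S_{jj'}A_{j'}v(j'),\qquad (Sa)(j)=\sum_{j'}S_{jj'}a_{j'}.$$

When $S$ is stochastic, $\hat S$ is the transition operator for one block. The expected total advantage from position $t$ to the end of the cycle is therefore given by

$$v_{T+1}=0,\qquad v_t=S_ta+\hat S_tv_{t+1}.\tag{4}$$

Since $(\hat Jv)(j)$ does not depend on $j$, the condition $\hat Jv=0$ consists of only $m$ equations.

We use a different seminorm at each position. With $j_1,j_2,\dots$ drawn independently from $p$, put

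$$\|v\|_0^2=\frac1K\sum_j|v(j)|^2,\qquad \|v\|_t^2=\mathbb E\,|A_{j_1}\cdots A_{j_t}v(j_t)|^2\quad(t\ge1).$$

The only non-zero component of $\hat E_{jj'}v$ is $A_{j'}v(j')$, in place $j$. Hence, for every $t\ge1$,

$$\sum_{j,j'}p_{j'}\|\hat E_{jj'}v\|_{t-1}^2=\|v\|_t^2.\tag{5}$$

Write $D_t=S_t-J$, and let $\mathcal B$ be the standard basis of $\mathbb R^{Km}$. Empty products denote the identity.

**Algorithm 1.**

1. For $t=T,T-1,\dots,1$, obtain $S_t$ from Lemma 3, using the $m$ equations $\hat Jv_t=0$ and the seminorm
$$\|D\|^2=\sum_{v\in\mathcal B}\|\hat D\hat D_{t+1}\cdots\hat D_Tv\|_{t-1}^2.$$
2. Obtain $S_0$ from Lemma 3, using the zero seminorm and the $mT$ equations
$$\hat J\hat D_{t+1}\cdots\hat D_Tv_0=0,\qquad t=1,\dots,T.\tag{6}$$

By (4), the equations at each stage are linear in the matrix being chosen. They are also satisfied by $J$. Indeed, setting $S_t=J$ gives $v_t=Ja+\hat Jv_{t+1}=0$, by Lemma 1 and the previous stage. Thus Lemma 3 applies throughout.

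### 4.3 Accuracy of the Schedule

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon\le1$. There is a controller of out-degree two with at most*

$$24N(m+1)\,\lceil\log_2(m+1)\rceil\left\lceil\log_2\frac{(m+1)^2(1+\sigma)}{\epsilon}\right\rceil$$

*I-states whose average reward, from every start, is within $\epsilon$ of $\eta$.*

*Proof.* Run Algorithm 1 with $T$ equal to the last factor. Each of $S_1,\dots,S_T$ has at most $10K+2m\le12(m+1)$ non-zero entries. The matrix $S_0$ has at most $10K+2mT\le12(m+1)T$. Lemma 2 now gives the bound on the number of I-states.

We first show that $W=\hat D_1\cdots\hat D_T$ is small. Put

$$\Phi_t=\sum_{v\in\mathcal B}\|\hat D_t\cdots\hat D_Tv\|_{t-1}^2,\qquad 1\le t\le T+1.$$

Lemma 3 and (5) give $\Phi_t\le\Phi_{t+1}/4$. In terms of the Frobenius norm, $\Phi_1=\|W\|_F^2/K$ and

$$\Phi_{T+1}=\mathbb E\|A_{j_1}\cdots A_{j_T}\|_F^2\le m,$$

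because the product is a stochastic matrix. Thus $\|W\|_F\le\sqrt{Km}\,2^{-T}$, and for every $v$,

$$\|Wv\|_\infty\le Km\,2^{-T}\|v\|_\infty.\tag{7}$$

Now condition on the pair $(j,z)$ at the start of a cycle. The expected total advantage during the *following* cycle is the $(j,z)$ entry of $\hat S_0\hat S_1\cdots\hat S_Tv_0$.

Substitute $\hat S_t=\hat J+\hat D_t$ for $t=T,T-1,\dots,1$ in turn. Each term containing $\hat J$ vanishes by (6), so

$$\hat S_0\hat S_1\cdots\hat S_Tv_0=\hat S_0Wv_0.$$

The operator $\hat S_0$ is stochastic, and $\|v_0\|_\infty\le(T+1)(\ell+\sigma)$. A cycle lasts $(T+1)\ell$ steps. Equations (2) and (7) therefore give

$$|\eta'-\eta|\le Km\,2^{-T}\,\frac{\ell+\sigma}{\ell}\le\epsilon.\qquad∎$$

Neither Theorem 1 nor Theorem 2 depends on the numbers of observations and actions. Both controllers reuse the original $\mu$.

That an observer with little memory allows randomness to be reused is familiar from pseudorandom generators (Nisan & Zuckerman, 1996; Raz & Reingold, 1999). Those generators work against all observers of a given size for a finite time. Ours is built for one world and runs indefinitely. For fixed $N$ and polynomial $\sigma/\epsilon$, it uses only $\log_2n+O(\log\log n)$ bits of memory.

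## 5. Problems That Need Many I-States

### 5.1 Audit Worlds

Our lower bounds share one construction. Observations are independent and identically distributed. An *auditor* is a finite probabilistic automaton that reads the letters $x_t=(y_t,u_t)$ and has a reward attached to each state.

The world state consists of the auditor's state and the current observation. At each step, with probability $1/H$, the auditor restarts from its initial distribution instead of reading a letter. The controller sees neither the auditor nor the restarts, so its I-state is a Markov chain in its own right.

Let $G$ be independent of the letters, with $\Pr(G=d)=H^{-1}(1-1/H)^d$ for $d\ge0$. For any controller and any start,

$$\text{average reward}=\mathbb E\,[\text{auditor's reward after reading }x_1\cdots x_G],\tag{8}$$

where $g_1$ is drawn from some stationary distribution of the I-state chain. To see this, condition on the last restart before time $t$ and average over $t$. The time-averaged distribution of the I-state converges to a stationary one.

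In Sections 5.2 and 5.3 there are $N$ actions and two equally likely observations, `draw` and `repeat`. The *reference controller* has $N$ I-states. On `draw` it chooses a uniformly random I-state, and on `repeat` it stays where it is. Its action is its new I-state.

A `draw` together with a restart erases the whole joint state. From any state, this happens at the second step with probability $1/(2H)$. Hence the reference controller satisfies Assumption 1, with $\sigma\le4H$.

Now take any controller with $M$ I-states and out-degree $k$. Let $\alpha(g)$ be a most likely action when `repeat` is observed in I-state $g$. We distinguish two events at time $t$:

- a *slip* occurs if $u_t\ne\alpha(g_{t+1})$;
- a *fault* occurs if $y_{t+1}$ is `repeat` and $u_{t+1}\ne u_t$.

Faults are visible to the auditor, and the reference controller never commits one.

**Lemma 4.** *Given the history up to a slip at time $t$, a fault occurs at time $t$ with probability at least $1/4$. For each $L$, there is a set $\mathcal W$ of at most $Mk^L$ words that contains every action sequence produced by $L$ consecutive draws without a slip.*

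*Proof.* The next observation is `repeat` with probability $1/2$. An action other than $\alpha(g_{t+1})$ then has probability at most $1/2$. For the second claim, the actions are determined by the I-state path when there is no slip, and $L$ draws allow at most $Mk^L$ paths. ∎

### 5.2 The Password Problem

**Theorem 3.** *Let $1\le k<N$, $L\ge1$ and $0<\epsilon<1$. There is an audit world with $O(LN^{L+1})$ states in which the reference controller earns at least $1-\epsilon$. Every controller with $M$ I-states and out-degree $k$ earns at most $(Mk^L+4L)/N^L$ in this world.*

*Proof.* The auditor chooses a uniformly random password of $L$ actions. It pays 1 if the password has been spelt during $L$ consecutive draws and it has seen no fault. Otherwise it pays 0. It stores the password, the length of the longest current partial match, the last action and two flags.

The reference controller spells the password within expected time $L(2N)^L$, as can be seen by considering disjoint blocks. Since $\Pr(G<d)\le d/H$, taking $H\ge L(2N)^L/\epsilon$ gives it reward at least $1-\epsilon$.

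For the sparse controller, count the slips that have no fault at an earlier time. Each produces the first fault with probability at least $1/4$. Their expected number is therefore at most 4. Each slip lies in at most $L$ windows of length $L$. So the expected number of distinct passwords tried before a fault is seen is at most $|\mathcal W|+4L$. The password is independent of the letters, and (8) finishes the proof. ∎

For fixed $k<N$, earning any fixed positive reward in these worlds takes $\Omega((n/\log n)^{1-\log k/\log N})$ I-states. The exponent tends to 1 as $N$ grows with $k$ fixed.

### 5.3 The Inspection Problem

At finer accuracy the exponent is 1 for every $k<N$. Here the world applies more statistical tests than the controller has parameters.

**Theorem 4.** *Fix $1\le k<N$. There is a constant $C$ such that, for every large $M$, some audit world with $n=\Theta(M\log^2M)$ states has the following properties. The reference controller has $\sigma\le n^C$. Its average reward exceeds that of every controller with at most $M$ I-states and out-degree $k$, from every start, by at least $n^{-C}$.*

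*Proof.* Constants may depend on $k$ and $N$. Let $L$ be least with $Mk^L\le N^L/2$, and put $B=L+1=\Theta(\log M)$.

Let $Q^*$ be the stationary distribution of $x_1\cdots x_B$ under the reference controller. Let $\mathcal Q$ be the set of distributions of $x_1\cdots x_B$ under the sparse controllers in question, with arbitrary initial I-state distributions.

*Separation.* Take $Q\in\mathcal Q$ and put $\Delta=Q-Q^*$. Consider the event that the first $L$ observations are draws and the corresponding actions lie outside $\mathcal W$. Under $Q^*$ it has probability at least $2^{-L-1}$. Under $Q$ it requires a slip.

Faults have probability zero under $Q^*$. By Lemma 4, a slip at a given time $t\le L$ therefore has probability at most $4\|\Delta\|_1$. It follows that

$$(4L+1)\|\Delta\|_1\ge2^{-L-1}.\tag{9}$$

*Choosing tests.* A test is a function $\chi(x_1\cdots x_B)=\prod_t\chi_t(x_t)$. Choose all the numbers $\chi_t(x)$ independently and uniformly from $[-1,1]$.

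Evaluate $\langle\Delta,\chi\rangle$ by summing out one letter at a time, and follow the largest absolute entry of the remaining array. At each step, some entry of the new array is the old maximum times a uniform variable on $[-1,1]$, plus an independent term. The conditional probability that the maximum falls below $s$ times its old value is thus at most $s$.

Hence $\ln^+(\text{old}/\text{new})$ has conditional mean at most 1. Markov's inequality and (9) show that, with probability at least $1/2$,

$$|\langle\Delta,\chi\rangle|\ge e^{-2B}\|\Delta\|_\infty\ge\frac{e^{-2B}\,2^{-L-1}}{(2N)^B(4L+1)}=:4\delta.$$

Here $\delta\ge M^{-O(1)}$.

A member of $\mathcal Q$ is specified by one of at most $M^{2kM}$ wirings and by $O(M)$ probabilities. Changing each probability by at most $s$ changes $Q$ by at most $(M+2NB)s$ in $\ell_1$. So $\mathcal Q$ contains a $2\delta$-net in $\ell_1$ of size $\exp(O(M\log M))$.

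Draw $R=\Theta(M\log M)$ independent tests, with $2^R$ larger than the net. By a union bound, we can fix tests $\chi^1,\dots,\chi^R$ such that each point of the net is separated from $Q^*$ by at least $4\delta$ on some test. Since $|\chi^i|\le1$,

$$\max_i|\langle Q-Q^*,\chi^i\rangle|\ge2\delta\qquad\text{for all }Q\in\mathcal Q.\tag{10}$$

*The auditor.* The auditor chooses $i$ uniformly and divides its input into blocks of length $B$. For each block it produces a random sign whose mean, given the letters, is

$$\zeta^i=\tfrac12\left(\chi^i-\langle Q^*,\chi^i\rangle\right).$$

To do so it tosses a fair coin. On heads it starts from $+1$ and flips the sign at letter $t$ with probability $(1-\chi^i_t(x_t))/2$. On tails it ignores the letters and draws a sign with mean $-\langle Q^*,\chi^i\rangle$.

Until two blocks are complete the reward is $1/2$. Afterwards it is 1 if the signs of the first and the latest complete blocks differ, and 0 otherwise. This takes $\Theta(RB)=\Theta(M\log^2M)$ states.

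*The reward.* Put $\lambda=(1-1/H)^B$. In (8), the number of complete blocks equals $d$ with probability $(1-\lambda)\lambda^d$. The values of $\zeta^i$ on successive blocks form a stationary sequence. Let $\bar\zeta_i$ be its mean and $\gamma_i$ its autocovariance function. The average reward is then

$$\frac12-\frac1{2R}\sum_{i=1}^R\Big[\lambda^2\bar\zeta_i^2+(1-\lambda)\lambda\sum_{d\ge1}\lambda^d\gamma_i(d)\Big].\tag{11}$$

The quantity $\gamma_i(0)+2\sum_{d\ge1}\lambda^d\gamma_i(d)$ is $1-\lambda^2$ times the variance of the $\lambda$-discounted sum of the sequence. It is non-negative, so the inner sum in (11) is at least $-1/2$. By (10), every sparse controller has $|\bar\zeta_i|\ge\delta$ for some $i$. It therefore earns at most

$$\frac12-\frac{\lambda^2\delta^2}{2R}+\frac{1-\lambda}4.$$

For the reference controller, $\bar\zeta_i=0$. Moreover $|\gamma_i(d)|\le2^{-(d-1)}$ for $d\ge1$, because a draw between two blocks makes them independent. It therefore earns at least $1/2-(1-\lambda)$.

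Take $H=\lceil10BR/\delta^2\rceil$. Then $1-\lambda\le\delta^2/(10R)$, and the difference in reward is at least $\delta^2/(4R)$. Both $4R/\delta^2$ and $\sigma\le4H$ are polynomial in $M$. ∎

In these worlds, Theorem 2 attains accuracy $n^{-C}/2$ with $O(n\log^2n)$ I-states, while Theorem 4 requires $\Omega(n/\log^2n)$.

The choice of tests follows the counting arguments used for hitting sets (Heintz & Schnorr, 1980) and compressed sensing (Baraniuk et al., 2008).

### 5.4 Out-Degree One

The last example is a control version of the phenomenon found by Hellman and Cover (1971). It shows that random actions cannot substitute for the second successor.

**Theorem 5.** *For every $H\ge2$ there is a six-state POMDP in which a two-state controller earns at least $1/9$, while any controller of out-degree one that earns $1/10$ has at least $H/3200$ I-states.*

*Proof.* Use an audit world with one observation and two actions. The auditor pays 1 if the actions it has read contain exactly one change, and 0 otherwise. Six states suffice.

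A two-state controller can change its action with probability $1/H$ at each step. With $s=1-1/H$, equation (8) gives it reward

$$(1-s)^2\sum_{d\ge2}(d-1)s^{2d-2}=\frac{s^2}{(1+s)^2}\ge\frac19.$$

A stationary controller with $M$ I-states and out-degree one moves round a cycle of length $p\le M$. Given $g_1$, its actions at times in one residue class modulo $p$ are independent and identically distributed.

Suppose $G\ge2M$ and $u_1\cdots u_G$ has exactly one change. Then the subsequence in the class of time 1, or that in the class of time $G$, also has exactly one change. Each of these has length at least $G/(2M)$.

An independent, identically distributed binary sequence of length $d$ has exactly one change with probability at most $2/d$, as is seen by conditioning on its number of ones. Given $G$, the expected reward is therefore at most $8M/G$. Splitting at $G=160M$ bounds the average reward by $160M/H+1/20$. ∎

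## 6. Conclusion

Extra I-states can make up for sparse transitions, provided that two successors are allowed and the wiring suits the problem. Under Assumptions 1 and 2, polynomially many reproduce the average reward exactly. For fixed $2\le k<N$, with $\sigma$ and $1/\epsilon$ bounded by a sufficiently large fixed power of $n$, the worst-case number needed lies between $\Omega(n/\log^2n)$ and $O(n\log^2n)$. In this regime, forbidding one successor costs as much as forbidding all but two, up to logarithmic factors.

For exact replacement, our bounds leave a gap between $n/\log^2n$ and $n^2\log n$. Our constructions also use the model, and we have not shown that gradient ascent can find a comparable wiring from experience.
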